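# Achievable Regret Vectors in Constrained Markov Decision Processes with Few Episodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reinforcement learning under $M$ average cost constraints, for an agent that runs one stationary randomized policy in each of $K$ episodes. Singh, Gupta and Shroff measured such an agent by an $(M+1)$-dimensional regret vector, and asked which vectors are achievable in communicating MDPs. We answer this for every $K$ and $M$, for bounds that hold with high probability at all times up to $T$. Up to factors polynomial in $\log T$ and in the size and diameter of the MDP, regret budgets are achievable exactly when the two smallest of them satisfy
$$B_{(1)}\ge\sqrt T,\qquad K\,B_{(1)}B_{(2)}^2\ge T^2 .$$
With polylogarithmically many episodes the optimal rate is therefore $T^{2/3}$, against $\sqrt T$ without constraints. Any one component can be tuned below this rate, but no two can. The lower bound holds in a known two-state MDP. We also determine how the region grows under strict feasibility and under a bound on the mixing time.

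## I. Introduction

In reinforcement learning (RL), an agent controls a Markov decision process (MDP) with a finite state space $\mathcal S$ and a finite action space $\mathcal A$. At time $t$ it sees $s_t$ and picks $a_t$, and the next state is drawn from an unknown distribution $p(s_t,a_t,\cdot)$. In a constrained MDP (CMDP), each step yields a reward and $M$ costs, and the time average of each cost must stay below a threshold.

Many RL algorithms work in episodes. They compute a stationary policy, run it for a while, and then replace it. Without constraints, logarithmically many episodes give regret of order $\sqrt t$ at every time $t$, up to logarithms [2]. We show that constraints change this, and that the number of episodes governs how far the regrets can be traded against each other.

As an example, consider a transmitter whose antenna points at one of two users. Each user is promised half of the air time, and turning the antenna consumes energy. The promises may be audited at any moment. The transmitter follows a randomized lookup table, which the operator can replace only occasionally. A table that turns the antenna often wastes energy, while one that turns it rarely lets the air times drift apart. The operator wants to know which guarantees can be offered together with $K$ tables.

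## II. Previous Works and Our Contributions

*RL for unconstrained MDPs:* UCRL2 [2] has regret $O(DS\sqrt{AT\log T})$ with $O(SA\log T)$ episodes. Here $D$ is the diameter, and $S,A$ are the numbers of states and actions. The number of policy changes has also been studied as a resource in its own right [3], [4]. In those works, changes are needed because the model is unknown.

*RL for constrained MDPs:* Singh, Gupta and Shroff [1] introduced the regret vector. For unichain MDPs they bound its expectation by a term of order $T^{2/3}$, proportional to a mixing time $T_M$. Under strict feasibility they reduce chosen cost regrets at the expense of the other components. They bound one weighted sum of the regrets from below by $\Omega(\sqrt{DSAT})$, and leave open the achievable set for communicating MDPs.

Chen, Jain and Luo [5] obtain $\sqrt T$ regret and constant violation in ergodic MDPs. For weakly communicating MDPs they obtain $\sqrt T$ bounds inefficiently, and Yu, Bae and Lee [6] do so efficiently. These last two algorithms may change their decision rule at every step, and their bounds involve the bias spans of an optimal stationary policy. Bayesian bounds appear in [7]. The regret lower bounds we know of for tabular average-cost CMDPs are all of order $\sqrt T$.

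*Alternating between recurrent classes:* A communicating CMDP may have nearly optimal stationary policies but no optimal one [9]. The closest precursor of our lower bound is due to Cheung [8, Sec. 3], who shows that making either too many or too few trips between rewarding loops is costly. Our example is of the same kind. However, a randomized policy can make many trips in one episode, so counting trips does not bound the number of episodes.

Our contributions are as follows. We write $B_{(1)}\le B_{(2)}$ for the two smallest regret budgets. The case $T_M=\infty$ covers all communicating MDPs.

1. We show that, up to factors polynomial in $D,S,A$ and $\log T$, the budgets achievable with $K$ episodes are those with
$$B_{(1)}\ge\sqrt T,\qquad K\,B_{(2)}^2\Big(B_{(1)}+\frac T{T_M}\Big)\ge T^2. \tag{1}$$
Theorem 1 proves sufficiency, and Theorem 3 proves necessity. The hidden factors do not depend on $M$ or $T_M$.
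2. This limits tuning. For $T_M=\infty$, no two components can both be held below order $(T^2/K)^{1/3}$, even if all the others may grow linearly. A single component can be brought down to $\sqrt T$, and the optimal rate for the rest is then $T^{3/4}/\sqrt K$, for $K\le\sqrt T$.
3. Order $\min\{T_M,\sqrt T\}$ episodes are necessary and sufficient to have every component of order $\sqrt T$, with no dependence on $T_M$.
4. Under strict feasibility, all cost regrets can be made polylogarithmic, but only if the reward regret is at least the best rate that all components can share (Theorem 2 and Corollary 1).

The algorithm combines the optimistic program of [1] with a new routine for tracking visit counts. Steering empirical frequencies by feedback goes back to Ross [10]. The difficulty here is to do it with rare updates, in an unknown chain that may mix slowly. Building up a reserve before taking risks is an idea from conservative bandits [11].

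### A. Failure of long episodes in constrained RL problems

The following informal calculation explains (1). Suppose that the transmitter of Section I turns with probability $q$ per step. Its energy regret is about $B_{(1)}=qT$. During an episode of length $T/K$, the difference between the air times behaves like a random walk with $qT/K$ steps of size $1/q$. It therefore reaches about $B_{(2)}=\sqrt{T/(Kq)}$. Eliminating $q$ gives $KB_{(1)}B_{(2)}^2=T^2$. Section VIII proves that biased policies and adaptively chosen episode lengths do no better.

The obstruction concerns realized regret throughout the run. In this example, one initial coin toss would balance the expected air times, and one turn at time $T/2$ would balance them at time $T$. Our lower bound thus does not conflict with the bounds in expectation of [1].

## III. Preliminaries

**Definition 1 (Diameter and mixing time).** Let $T_{s,s'}$ be the time needed to reach $s'$ from $s$. With $\pi$ ranging over stationary policies, set
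$$D(p)=\max_{s\ne s'}\min_\pi \mathbb E_\pi T_{s,s'},\qquad T_M(p)=\max_{s\ne s'}\max_\pi \mathbb E_\pi T_{s,s'}.$$
The second quantity is the mixing time of [1]. It may be infinite when $D(p)$ is finite.

### A. Notation

The unit vectors of $\mathbb R^{\mathcal S}$ are $e_s$. The subspace of vectors with zero sum is $V$, and $\Pi$ is the orthogonal projection onto $V$. We write $\|\cdot\|$ for the Euclidean norm, and $\mathrm{sp}(f)=\max f-\min f$.

For $n\in\mathbb R_+^{\mathcal S\times\mathcal A}$, let $n(s)=\sum_a n(s,a)$. The policy $SR(n)$ plays $a$ in $s$ with probability $n(s,a)/n(s)$. For $y\in\mathbb R^{\mathcal S}$, let $(yn)(s,a)=y(s)n(s,a)$. The net outflow of $n$ under a kernel $q$ is
$$\mathrm{div}_q\, n=\sum_{s,a}n(s,a)\big(e_s-q(s,a,\cdot)\big)\in V .$$
The Hellinger distance between two rows is given by
$$H^2_{s,a}(q,q')=\sum_{s'}\big(\sqrt{q(s,a,s')}-\sqrt{q'(s,a,s')}\big)^2 .$$
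Their $\ell_1$ distance is at most $2H_{s,a}(q,q')$.

Throughout, $S,A,D,T\ge2$, $M\ge1$ and $0<\delta\le1/4$. Set
$$\iota=\log(T/\delta),\qquad \Lambda=1000\,DSA\,\iota .$$
The symbol $\tilde O$ hides a fixed power of $\Lambda$. We make no attempt to optimize these powers.

### B. Constrained MDPs

The reward $r$, the costs $c_1,\dots,c_M$ and the thresholds $c_i^{ub}$ are known and lie in $[-1,1]$. An *occupation measure* is a probability vector $\mu$ on $\mathcal S\times\mathcal A$ with $\mathrm{div}_p\,\mu=0$. It is *feasible* if $\langle\mu,c_i\rangle\le c_i^{ub}$ for all $i$. As in [1], $r^\star$ is the largest value of $\langle\mu,r\rangle$ over feasible $\mu$.

For $2\le D\le T_M\le\infty$ with $D$ finite, let $\mathcal M(D,T_M)$ be the class of feasible CMDPs with at most $S$ states and $A$ actions, $D(p)\le D$ and $T_M(p)\le T_M$.

### C. Learning Algorithms and Regret Vector

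At time $t$, an algorithm selects a stationary policy $\pi_t$, using the history up to $s_t$ and private randomness. Let $\mathcal F_t$ contain all of this information. Given $\mathcal F_t$, the action $a_t$ has distribution $\pi_t(\cdot\mid s_t)$.

An *episode* is a maximal interval on which $\pi_t$ is constant, and $K_T$ is the number of episodes up to time $T$. The state is never reset.

Put $g_0=r^\star-r$ and $g_i=c_i-c_i^{ub}$. The regret vector has components
$$\Delta^{(i)}(t)=\sum_{u=1}^t g_i(s_u,a_u),\qquad i=0,\dots,M .$$
*Budgets* are numbers $B_0,\dots,B_M\ge1$, one for each component.

## IV. A Learning Algorithm with Few Episodes

The main routine receives a plan $n$, which prescribes a number of visits to each state-action pair. It carries out the plan in $K$ rounds, using one policy per round. Between rounds it adds a small flow from the states that are ahead of schedule to those that are behind.

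**Procedure TRACK$(n,\tilde p,\gamma)$.** Set $m=n/K$ and $u_0=0$. For $k=1,\dots,K$:

1. Let $z_k\ge0$ have the least $\ell_1$ norm subject to $\mathrm{div}_{\tilde p}\,z_k=\gamma u_{k-1}$. Put $m_k=m+z_k$.
2. Run $SR(m_k)$ until, for some $s$, the agent has acted in $s$ at least $m_k(s)$ times in this round.
3. For each $s$, let $y_k(s)$ be the number of steps taken in $s$ in this round, divided by $m_k(s)$. Put $u_k=u_{k-1}+\Pi y_k$.

**Algorithm 1.** The inputs are $T,\delta,D,T_M$, an integer $K\ge1$, and the budgets. Replace $K$ by $\min\{K,\lceil\sqrt T\rceil\}$. Let $j$ be the index of the smallest budget, and put $\beta=\Lambda^{12}B_{(1)}$. Every run of UCRL2 uses confidence parameter $\delta/T$.

1. *Warm-up.* For each pair $(s,a)$ in turn, run UCRL2 for $\lceil4D\beta\rceil$ steps, with the indicator of $(s,a)$ as reward.
2. *Reserve.* Run UCRL2 for $T_1=\lceil\Lambda^5B_{(2)}\rceil$ steps. Its reward is $(1+r)/2$ if $j=0$, and $(1-c_j)/2$ otherwise.
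3. *Phases.* Repeat the following.
   - From the current visit counts $N$ and empirical kernel $\hat p$, form
   $$\mathcal C=\{q:\ H^2_{s,a}(q,\hat p)\le4S\iota/N(s,a)\text{ for all }s,a\}.$$
   - Choose $\tilde p\in\mathcal C$ and a probability vector $\mu$ to maximize $\langle\mu,r\rangle$, subject to $\mathrm{div}_{\tilde p}\,\mu=0$ and $\langle\mu,c_i\rangle\le c_i^{ub}$ for all $i$.
   - Let $\nu$ have the least $\ell_1$ norm subject to $\nu\ge1$ entrywise and $\mathrm{div}_{\tilde p}\,\nu=0$.
   - Call TRACK$(n,\tilde p,\gamma)$, where
   $$\ell=\min_{s,a}\frac{N(s,a)}{\mu(s,a)},\qquad n=\ell\mu+\beta\nu,\qquad \gamma=\min\Big\{\frac{\beta+\ell/T_M}{\Lambda^3K},\ \frac{\Lambda^{10}T}{K^2}\Big\}.$$

The algorithm stops at time $T$. If one of its programs is infeasible, or if it is about to exceed $\Lambda^2K$ episodes, it keeps its current policy until then.

**Theorem 1.** *Suppose that (1) holds. On every instance in $\mathcal M(D,T_M)$, and from every initial state, Algorithm 1 uses at most $\Lambda^2K$ episodes. With probability at least $1-\delta$,*
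$$\Delta^{(i)}(t)\le\Lambda^{16}B_i\qquad\text{for all }t\le T\text{ and }i=0,\dots,M .$$

## V. Proof of Theorem 1

Since $|g_i|\le2$, we may assume that $T>\Lambda^{15}$. Capping $K$ at $\lceil\sqrt T\rceil$ preserves (1). Facts 1–4 and Lemmas 6–8 are in the Appendix.

For a time interval $I$, let $N_I$ be the vector of visit counts, and put
$$\bar N_I(s,a)=\sum_{t\in I}\mathbb 1\{s_t=s\}\,\pi_t(a\mid s).$$
For a plan $n$ and a model $\tilde p$, define
$$\mathcal E_n(f)=\tfrac12\sum_{s,a,s'}n(s,a)\,\tilde p(s,a,s')\,\big(f(s')-f(s)\big)^2 .$$
Within such sums we abbreviate $f(s')-f(s)$ by $\nabla f$.

We first show that TRACK advances all states at nearly the same relative speed, while adding few steps to the plan.

**Lemma 1.** *Suppose that, when TRACK is called,*

- *(a) $n>0$ and $\mathrm{div}_{\tilde p}\,n=0$;*
- *(b) $\sum_{s,a}n(s,a)H^2_{s,a}(p,\tilde p)\le\Lambda^2$, and each row of $\tilde p$ is within $\Lambda^{-2}$ of the same row of $p$ in $\ell_1$;*
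- *(c) $\gamma\ge\Lambda^8$, and $\mathcal E_n(f)\ge K\gamma\|f\|^2$ for all $f\in V$.*

*Then the following holds with conditional probability at least $1-\delta/T^2$. For every initial segment $I$ of the call, $\bar N_I=\theta n+x$, where $\theta\in[0,2]^{\mathcal S}$, $x\ge0$ and*
$$\mathrm{sp}(\theta)\le\frac{\Lambda^2}{K\sqrt\gamma},\qquad \|x\|_1\le\Lambda^2K\sqrt\gamma .$$
*If $I$ is the completed call, then $\theta\ge1/2$.*

*Proof.* Write $\mathcal E=\mathcal E_m$ and $Ly=\mathrm{div}_{\tilde p}(ym)$. By (c),
$$\mathrm{sp}(f)^2\le2\|f\|^2\le2\mathcal E(f)/\gamma\qquad(f\in V). \tag{2}$$
Also $m(s)\ge\mathcal E(\Pi e_s)\ge\gamma/2$. Hence the normalized counts of a round never exceed $1+2/\gamma\le2$.

Call round $k$ *regular* if $\|u_l\|_\infty\le10\Lambda/\sqrt\gamma$ for all $l<k$. This is known when the round starts. By Lemma 6, a regular round has
$$\|z_k\|_1\le10DS\Lambda\sqrt\gamma\le\Lambda^2\sqrt\gamma/100\le\gamma. \tag{3}$$

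*Step 1: flow conservation.* Consider an initial segment of round $k$, which starts in $s^-$ and leads to $s^+$. Let $y$ be its normalized counts, and put
$$\xi=\sum_t\big(e_{s_{t+1}}-\mathbb E[e_{s_{t+1}}\mid\mathcal F_t]\big),\qquad \rho=\mathrm{div}_{\tilde p}(ym)-\mathrm{div}_p(ym).$$
The segment has $\bar N=ym_k$. Telescoping along the path gives $\mathrm{div}_p(ym_k)=e_{s^-}-e_{s^+}+\xi$. Therefore
$$Ly=\xi+\rho+e_{s^-}-e_{s^+}-\mathrm{div}_p(yz_k). \tag{4}$$
We write $\xi_k,\rho_k$ for the values at the end of the round.

*Step 2: model error and noise.* Entrywise, $p\le2\tilde p+2(\sqrt p-\sqrt{\tilde p})^2$. With (b) and (2), this gives $\sum mp\,(\nabla f)^2\le6\mathcal E(f)$ for $f\in V$. By the Cauchy–Schwarz inequality,
$$|\langle\rho,f\rangle|\le2\Big(\sum mH^2\Big)^{1/2}\Big(2\sum m(p+\tilde p)(\nabla f)^2\Big)^{1/2}\le8\Lambda\sqrt{\mathcal E(f)/K}. \tag{5}$$
In a regular round, (2) and (3) show that the conditional variances of the increments of $\langle\xi,f\rangle$ sum to at most
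$$\sum ym_k\,p\,(\nabla f)^2\le12\mathcal E(f)+2\|z_k\|_1\,\mathrm{sp}(f)^2\le16\mathcal E(f). \tag{6}$$

Fix a state $s$, and let $f_0,f_1,\dots$ be the vectors of Lemma 8 for $v=\Pi e_s$. They are determined at the start of the call, and
$$\sum_i\mathcal E(f_i)\le\frac1\gamma,\qquad\|f_i\|\le\frac1\gamma,\qquad\sum_{i<K}\|f_i\|\le\frac\Lambda\gamma. \tag{7}$$
For each $k$, consider two martingales, run step by step and stopped before the first irregular round. One is $\langle\xi,f_0\rangle$ within round $k$. The other accumulates $\sum_{l\le k}\langle\xi_l,f_{k-l}\rangle$.

By (6) and (7), each has increments bounded by $2/\gamma$ and total conditional variance at most $16/\gamma$. By Fact 2, each exceeds $\Lambda/\sqrt\gamma$ in absolute value with probability at most $2e^{-\Lambda^2/34}$. A union bound over the $2SK$ martingales gives probability at most $\delta/T^2$. Assume from now on that none of them exceeds this level.

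*Step 3: within a regular round.* We have $(\Pi y)(s)=\langle Ly,f_0\rangle$. By (3), (4), (5) and (7),
$$|(\Pi y)(s)|\le\frac{9\Lambda}{\sqrt\gamma}+\frac{2+4\|z_k\|_1}{\gamma}\le\frac{\Lambda^2}{8\sqrt\gamma}. \tag{8}$$
At the end of the round, $1\le\max y_k\le1+2/\gamma$. Since $\gamma\ge\Lambda^8$, it follows that $\|y_k-1\|_\infty\le\Lambda^{-2}$.

*Step 4: every round is regular.* Round 1 is regular. Suppose that rounds $1,\dots,k$ are regular and complete. For $l\le k$, rewrite (4) as
$$L(u_l-u_{l-1})=-\gamma u_{l-1}+\xi_l+\rho_l+\zeta_l,$$
where $\zeta_l=e_{s^-}-e_{s^+}+\mathrm{div}_{\tilde p}\,z_l-\mathrm{div}_p(y_lz_l)$. By (b), (3) and Step 3,
$$\|\zeta_l\|_1\le2+3\Lambda^{-2}\|z_l\|_1\le\sqrt\gamma .$$
Lemma 8 solves this recursion:
$$u_k(s)=\sum_{l\le k}\langle\xi_l+\rho_l+\zeta_l,\ f_{k-l}\rangle .$$
The $\xi$ terms contribute at most $\Lambda/\sqrt\gamma$ in absolute value. By (5), (7) and Cauchy–Schwarz, the $\rho$ terms contribute at most $8\Lambda/\sqrt\gamma$. By (7), the $\zeta$ terms contribute at most $\Lambda/\sqrt\gamma$. So round $k+1$ is regular.

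Finally, take $\theta=K^{-1}\sum_ky_k$ and $x=\sum_ky_kz_k$, including the round in progress. Regularity and (8) bound $\mathrm{sp}(\theta)$, and (3) bounds $\|x\|_1$. Step 3 gives $\theta\ge1/2$ at the end of the call. ∎

**Lemma 2.** *There is an event $\mathcal G$ of probability at least $1-\delta$ on which:*

1. *$p\in\mathcal C$ in every phase;*
2. *$\|N_I-\bar N_I\|_1\le\Lambda\sqrt T$ and $\|\mathrm{div}_p\bar N_I\|_1\le\Lambda\sqrt T$ for every interval $I$;*
3. *every run of UCRL2 has regret at most $\Lambda\sqrt T/2$ at all times;*
4. *the conclusion of Lemma 1 holds for every call that satisfies (a)–(c).*

*Proof.* For item 1, apply Fact 3 to each pair and each sample size up to $T$. Each application fails with probability at most $(\delta/T)^6$.

For item 2, each coordinate of $N_I-\bar N_I$ is a sum of martingale differences bounded by $1$. The same holds for $\mathrm{div}_p\bar N_I$, apart from a boundary term $e_{s^-}-e_{s^+}$. By the Azuma–Hoeffding inequality, each of these at most $T^3$ sums exceeds $4\sqrt{T\iota}$ in absolute value with probability at most $2(\delta/T)^8$.

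Item 3 fails with probability at most $(SA+1)\delta/T$, by Fact 1. Item 4 fails with probability at most $\delta/T$. These probabilities add up to less than $\delta$. ∎

**Lemma 3.** *On $\mathcal G$, all programs are feasible, every call satisfies (a)–(c), and there are at most $\Lambda$ phases. In each phase, $\langle\mu,g_i\rangle\le0$ for all $i$. Moreover, every initial segment $I$ of a phase has*
$$\bar N_I=\ell\,\theta\mu+x',\qquad \ell\,\mathrm{sp}(\theta)\le\Lambda^4B_{(2)},\qquad\|x'\|_1\le\Lambda\beta, \tag{9}$$
*with $0\le\theta\le2$ and $x'\ge0$.*

*Proof.* The indicator of a pair has optimal average reward at least $1/(D+1)\ge1/(2D)$. So after the warm-up, every count is at least $2\beta-\Lambda\sqrt T\ge\beta$.

Since $p\in\mathcal C$, the optimistic program is feasible and $\langle\mu,r\rangle\ge r^\star$. Thus $\langle\mu,g_i\rangle\le0$ for all $i$. The triangle inequality gives $H^2_{s,a}(p,\tilde p)\le\Lambda/N(s,a)\le\Lambda/\beta$, which implies the second part of (b).

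Apply Lemma 6 to cancel the net outflow of the all-ones vector. This gives $\|\nu\|_1\le3DSA$, and (a) follows. Since $\ell\mu\le N$ and $\beta\le N$, we have $\sum n/N\le4DSA\le\Lambda$. This gives the first part of (b). Condition (c) follows from Lemma 7 and $K\le2\sqrt T$.

Now apply Lemma 1 and put $x'=\beta\theta\nu+x$. Then $\|x'\|_1\le6DSA\beta+\Lambda^7\sqrt T\le\Lambda\beta$. Next, $\ell\le T$, and $\ell/\sqrt{\beta+\ell/T_M}$ increases with $\ell$. Hence (1) gives
$$\frac{\ell}{K\sqrt\gamma}\le\max\Big\{\frac{\Lambda^{3/2}\,T}{\sqrt{K(B_{(1)}+T/T_M)}},\ \sqrt T\Big\}\le\Lambda^2B_{(2)} .$$
This proves (9).

A completed phase visits the pair that defines $\ell$ at least $N(s,a)/2-\Lambda\sqrt T\ge N(s,a)/4$ times. So there are at most $1+SA\log_{5/4}T\le\Lambda$ phases. ∎

The error involving $B_{(2)}$ in (9) is multiplicative. We next show that it harms a component only in proportion to the rate at which that component could build a reserve. Define this rate as
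$$\eta_i=-\min\{\langle\mu',g_i\rangle:\ \mu'\text{ is an occupation measure}\}\in[0,2].$$

**Lemma 4.** *On $\mathcal G$, every initial segment $I$ of a phase satisfies, for all $i$,*
$$\langle N_I,g_i\rangle\le\eta_i\Lambda^4B_{(2)}+\Lambda^2\beta .$$

*Proof.* By Fact 4, there is an $h$ with $\|h\|_\infty\le D$ such that
$$\bar g(s,a):=g_i(s,a)+\eta_i+\langle p(s,a,\cdot),h\rangle-h(s)\in[0,3D].$$
For every $w\ge0$,
$$\langle w,g_i\rangle=\langle w,\bar g\rangle-\eta_i\|w\|_1+\langle\mathrm{div}_p\,w,h\rangle. \tag{10}$$
By (b) and Cauchy–Schwarz, $\|\mathrm{div}_p(\ell\mu)\|_1\le2\sum\ell\mu H\le2\Lambda\sqrt T$. Taking $w=\ell\mu$ in (10) therefore gives
$$\langle\ell\mu,\bar g\rangle\le\eta_i\ell+2D\Lambda\sqrt T .$$
Now take $w=\bar N_I$, and use (9) and $\bar g\ge0$:
$$\langle\bar N_I,g_i\rangle\le(\max\theta)\big(\eta_i\ell+2D\Lambda\sqrt T\big)+3D\Lambda\beta-(\min\theta)\,\eta_i\ell+D\Lambda\sqrt T .$$
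Replacing $\bar N_I$ by $N_I$ adds at most $2\Lambda\sqrt T$. The claim now follows from (9). ∎

*Proof of Theorem 1.* The bound on episodes holds by construction. On $\mathcal G$ the cap is never reached, since Fact 1 and Lemma 3 give at most $(SA+1)SA\log_2(8T)+\Lambda K<\Lambda^2K$ episodes.

The warm-up adds at most $\Lambda\beta$ to each component. By Lemmas 3 and 4, the phases add at most $\eta_i\Lambda^5B_{(2)}+\Lambda^3\beta$ to component $i$, at any time.

The first $t$ steps of the reserve stage add at most $-\eta_jt+\Lambda\sqrt T$ to component $j$. The phases start only after $T_1\ge\Lambda^5B_{(2)}$ such steps, so the reserve absorbs the term $\eta_j\Lambda^5B_{(2)}$. At all times,
$$\Delta^{(j)}(t)\le\Lambda\beta+\Lambda\sqrt T+\Lambda^3\beta\le\Lambda^{16}B_{(1)} .$$
For $i\ne j$, the reserve stage adds at most $2T_1$. The total is then at most $\Lambda^{16}B_{(2)}\le\Lambda^{16}B_i$. ∎

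## VI. Learning Under Strict Feasibility

Algorithm 1 builds a reserve for one component. Under the strict feasibility condition used for tuning in [1], a reserve can be built for all the costs together.

**Assumption 1.** For a known $\eta\in(0,1]$, some occupation measure satisfies $\langle\mu,c_i\rangle\le c_i^{ub}-\eta$ for $i=1,\dots,M$.

Put $\Lambda_1=(2\Lambda)^{16}$ and $T_2=\lceil(10\Lambda_1/\eta)^3+2\Lambda_1B_0/\eta\rceil$. The modified algorithm has two stages, and each of its runs uses confidence parameter $\delta/T$.

1. Until time $T_2$, run Algorithm 1 afresh with horizons $2,4,8,\dots$ and thresholds $c_i^{ub}-\eta$. The run with horizon $2^l$ uses $K=1$ and all budgets equal to $2^{2l/3}$.
2. Then run Algorithm 1 with horizon $T$, the original thresholds, the given $K$, and all budgets equal to $B_0$.

**Theorem 2.** *Let $B_0\ge\sqrt T$ and $KB_0^2(B_0+T/T_M)\ge T^2$. On every instance in $\mathcal M(D,T_M)$ that satisfies Assumption 1, the modified algorithm uses $\tilde O(K)$ episodes. With probability at least $1-\delta$, for all $t\le T$,*
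$$\Delta^{(0)}(t)\le\tilde O\big(B_0/\eta+\eta^{-3}\big),\qquad\Delta^{(i)}(t)\le\tilde O(\eta^{-2})\quad(i=1,\dots,M).$$

## VII. Proof of Theorem 2

The tightened problem is feasible, and every run satisfies (1). In each run the value of $\Lambda$ is at most doubled. By Theorem 1 and a union bound, with probability at least $1-\delta$ every run stays within $\Lambda_1$ times its budgets. There are $O(\log T)$ runs, which gives the bound on episodes.

At a time $t$ in the first stage, all horizons used so far are at most $2t$. Summing their budgets gives, for $i\ge1$,
$$\Delta^{(i)}(t)\le5\Lambda_1t^{2/3}-\eta t\le(5\Lambda_1)^3/\eta^2 .$$
At $t=T_2$, the middle expression is at most $-\eta T_2/2\le-\Lambda_1B_0$. The second stage adds at most $\Lambda_1B_0$, so the cost regrets stay nonpositive during it. The reward regret never exceeds $2T_2+\Lambda_1B_0$. ∎

## VIII. Achievable Regret Vectors

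We now prove matching lower bounds. They ask less of the algorithm than Theorems 1 and 2 deliver. The algorithm may know the instance, its episodes are counted in expectation, and it need only meet its budgets at each time separately.

**Theorem 3.** *Fix $2\le D\le T_M\le\infty$, distinct indices $j,k\in\{0,\dots,M\}$, and budgets $1\le B_j\le B_k$.*

*(i) There is an instance in $\mathcal M(D,T_M)$, with two states and two actions, that has the following property. If an algorithm satisfies $\mathbb EK_T\le K$ and*
$$\mathbb P\big(\Delta^{(j)}(t)\le B_j,\ \Delta^{(k)}(t)\le B_k\big)\ge3/4\qquad\text{for each }t\le T,$$
*then*
$$K\,B_k^2\Big(1+\frac{B_j}D+\frac T{T_M}\Big)\ge\frac{T^2}{6400}.$$

*(ii) There is an instance in $\mathcal M(D,T_M)$ on which $\mathbb P(\Delta^{(j)}(T)\le B_j)\ge3/4$ forces $B_j\ge\sqrt T/8$.*

*If $j=0$ and $T_M\ge3D$, both instances satisfy Assumption 1 with $\eta=1/4$.*

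For (i), take states $s\in\{-1,+1\}$ and actions $a\in\{0,1\}$. The state flips with probability $1/T_M$ under action $0$, and with probability $1/D$ under action $1$. The diameter is $D$ and the mixing time is $T_M$. With $\alpha=B_j/B_k$, set
$$g_k(s,a)=\frac s2,\qquad g_j(s,a)=\frac{a-\alpha s}2 .$$
For the remaining indices, set $g_i=-1/2$ if $i\ge1$, and $g_0=0$. Define the CMDP by $r=-g_0$, $c_i=g_i$ and $c_i^{ub}=0$.

To see that this agrees with Section III, we check that $r^\star=0$. The uniform measure on the two pairs $(\pm1,0)$ is feasible and has reward $0$. If $0\notin\{j,k\}$, the reward vanishes identically. Otherwise, $g_j+\alpha g_k\ge0$ shows that no feasible measure has positive reward.

Let $X_t=\sum_{u\le t}s_u$ and $Y_t=\sum_{u\le t}a_u$, and let $q_t=\mathbb P(s_{t+1}\ne s_t\mid\mathcal F_t)$. The walk $X$ crosses one edge of $\mathbb Z$ at each step. The next lemma shows that frequent crossings of the same edge require many flips or many episodes.

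**Lemma 5.** *Let $\tau\le T$ satisfy $\{t\le\tau\}\in\mathcal F_t$ for all $t$, and put $J=\mathbb E\sum_{t\le\tau}q_t$. If $\mathbb EK_T\le K$, then the number $C$ of crossings of any given edge up to time $\tau$ satisfies*
$$\mathbb EC\le5\sqrt{K(1+J)} .$$

*Proof.* The argument does not use $X_0$, so we may take the edge to be $\{0,1\}$. There is a flip between any two crossings, so $\mathbb EC\le1+J$. This suffices if $K>1+J$. Otherwise put $\epsilon=\sqrt{K/(1+J)}\le1$.

A stationary policy $\pi$ has flip probabilities $q_+,q_-\le1/2$ in the two states. Suppose first that $q:=q_+\le q_-$. Put $\lambda=1-q\epsilon/(1-q)\in[1-\epsilon,1]$, and define
$$\phi_\pi(x,s)=\begin{cases}1,&x\le0,\\(1-\epsilon)\lambda^x,&x\ge1,\ s=+1,\\ \lambda^{x-1},&x\ge1,\ s=-1.\end{cases}$$
This function takes values in $[0,1]$. We compute its expected change in one step from $(X_{t-1},s_t)=(x,s)$.

- If $x\ge0$ and $s=+1$, the expected next value is
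$$(1-q)(1-\epsilon)\lambda^{x+1}+q\lambda^x=\lambda^x(1-\epsilon+q\epsilon^2).$$
The change is $-\epsilon+q\epsilon^2$ when $x=0$, and at most $q\epsilon^2$ when $x\ge1$.
- If $x\ge2$ and $s=-1$, the change is $\lambda^{x-2}\big[1-q_-+q_-(1-\epsilon)\lambda-\lambda\big]$. The bracket decreases with $q_-$. At $q_-=q$ it equals $q\epsilon(1-\lambda)\le q\epsilon^2$.
- In all other cases the current value is $1$, so the change is at most $0$.

Call the upward crossings of the edge *marked* under such a policy. If $q_+>q_-$, reflect the construction about the midpoint of the edge, and mark the downward crossings instead. Let $I_t$ indicate that step $t$ is a marked crossing under $\pi_t$. In both cases,
$$\mathbb E\big[\phi_{\pi_t}(X_t,s_{t+1})-\phi_{\pi_t}(X_{t-1},s_t)\,\big|\,\mathcal F_t\big]\le-\epsilon I_t+\epsilon^2q_t .$$
The differences on the left telescope within each episode, so their sum over $t\le\tau$ is at least $-K_T$. Taking expectations gives
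$$\mathbb E\sum_{t\le\tau}I_t\le K/\epsilon+\epsilon J .$$
Crossings alternate in direction, so $C\le K_T+2\sum_{t\le\tau}I_t$. Hence $\mathbb EC\le K+2K/\epsilon+2\epsilon J\le5\sqrt{K(1+J)}$. ∎

*Proof of Theorem 3.* (i) Let $\tau$ be the last $t\le T$ with $Y_{t-1}\le4B_j$. Since $Y$ is nondecreasing, Lemma 5 applies. We have $q_t\le1/T_M+\mathbb E[a_t\mid\mathcal F_t]/D$ and $Y_\tau\le4B_j+1$. Therefore
$$1+J\le1+\frac T{T_M}+\frac{4B_j+1}D\le4\Big(1+\frac{B_j}D+\frac T{T_M}\Big).$$

Suppose that both budgets are met at time $t$. Then $X_t\le2B_k$ and $Y_t-\alpha X_t\le2B_j$. These inequalities imply $|X_t|\le2B_k$ and $Y_t\le4B_j$. So $t\le\tau$, and step $t$ crosses one of at most $4B_k+2\le6B_k$ fixed edges. Summing over $t$ gives
$$\frac{3T}4\le6B_k\cdot5\sqrt{K(1+J)},$$
which proves (i).

(ii) Start in state $+1$, and let all later states be independent uniform signs, whatever the actions. Put $g_j=s/2$, and define the remaining components as before. A sum of $T-1$ independent signs is symmetric, and it takes each value with probability at most $1/\sqrt T$. Hence
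$$\mathbb P\big(\Delta^{(j)}(T)\le B_j\big)\le\frac12+\frac{B_j+1}{\sqrt T}.$$
Since $B_j\ge1$, the claim follows.

Finally, let $j=0$ and $T_M\ge3D$. In (i), playing action $1$ exactly in state $+1$ makes the average state at most $-1/2$, so cost $k$ has slack at least $1/4$. All other costs in (i), and all costs in (ii), have slack $1/2$. ∎

**Remark.** When $T_M=\infty$ and $B_j=B_k$, the instance in (i) does not depend on $T$. When $T_M=T\ge D$, it is ergodic and the policy $a\equiv0$ is optimal, yet the lower bound has the same order.

We can now describe the achievable set. Fix $S,A,D,M$, an exponent $\kappa\ge0$, and $T_M=3DT^\sigma$ with $\sigma\in[0,\infty]$. Call $(b_0,\dots,b_M)\in[0,1]^{M+1}$ *achievable* on a class if, for every $T$, some algorithm does the following on each instance of the class. It uses $\tilde O(T^\kappa)$ episodes, and with probability at least $3/4$ it has $\Delta^{(i)}(t)\le\tilde O(T^{b_i})$ for all $i$ and all $t\le T$.

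**Corollary 1.** *(i) On $\mathcal M(D,T_M)$, a vector is achievable if and only if its two smallest entries satisfy*
$$b_{(1)}\ge\tfrac12,\qquad\kappa+2b_{(2)}+\max\{b_{(1)},1-\sigma\}\ge2 .$$

*(ii) On the subclass satisfying Assumption 1, for a fixed $\eta\le1/4$, it is achievable if and only if*
$$b_0\ge\tfrac12,\qquad\kappa+2\max\{b_0,b_i\}+\max\{b_0,1-\sigma\}\ge2\quad(i=1,\dots,M).$$

*Proof.* For (i), combine Theorem 1 with Theorem 3 applied to the two smallest budgets. Constant factors are absorbed into $K$.

For necessity in (ii), apply Theorem 3 with $j=0$ and $k=i$, after raising $B_i$ to $\max\{B_0,B_i\}$. For sufficiency, if $b_i\le b_0$ for some $i\ge1$, then Theorem 2 applies. Otherwise $b_0$ is the smallest entry, and Theorem 1 applies. ∎

For example, take $\kappa=0$ and $\sigma=\infty$. The minimal vectors in (i) have one entry $b\in[1/2,2/3]$ and all other entries equal to $1-b/2$. In (ii), the reward exponent $2/3$ is compatible with polylogarithmic cost regrets. As soon as the reward exponent drops below $2/3$, every cost exponent must exceed $2/3$.

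## IX. Conclusions and Future Work

We have characterized the regret vectors that can be maintained at all times with a given number of episodes. Only the two tightest budgets matter, and an unknown model gives the same region as a known one. Our bounds match in $T$, $K$, $T_M$ and the budgets, but not in $D$, $S$ and $A$. The sharp dependence on these three quantities remains open, as does the achievable set for weakly communicating MDPs of infinite diameter.

## References

[1] R. Singh, A. Gupta and N. Shroff, "Learning in Markov decision processes under constraints," arXiv:2002.12435, 2020.

[2] T. Jaksch, R. Ortner and P. Auer, "Near-optimal regret bounds for reinforcement learning," *JMLR*, vol. 11, 2010.

[3] Y. Bai, T. Xie, N. Jiang and Y.-X. Wang, "Provably efficient Q-learning with low switching cost," arXiv:1905.12849, 2019.

[4] J. Huang, J. Chen, L. Zhao, T. Qin, N. Jiang and T.-Y. Liu, "Towards deployment-efficient reinforcement learning: Lower bound and optimality," arXiv:2202.06450, 2022.

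[5] L. Chen, R. Jain and H. Luo, "Learning infinite-horizon average-reward Markov decision processes with constraints," arXiv:2202.00150, 2022.

[6] K. Yu, S. Bae and D. Lee, "Learning infinite-horizon average-reward CMDPs via state augmentation," arXiv:2609.39093, 2026.

[7] D. Provodin, M. Kaptein and M. Pechenizkiy, "Efficient exploration in average-reward constrained reinforcement learning: Achieving near-optimal regret with posterior sampling," arXiv:2405.19017, 2024.

[8] W. C. Cheung, "Exploration-exploitation trade-off in reinforcement learning on online Markov decision processes with global concave rewards," arXiv:1905.06466, 2019.

[9] K. W. Ross and R. Varadarajan, "Markov decision processes with sample path constraints: The communicating case," *Operations Research*, vol. 37, 1989.

[10] K. W. Ross, "Randomized and past-dependent policies for Markov decision processes with multiple constraints," *Operations Research*, vol. 37, 1989.

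[11] Y. Wu, R. Shariff, T. Lattimore and C. Szepesvári, "Conservative bandits," *ICML*, 2016.

[12] D. A. Freedman, "On tail probabilities for martingales," *Annals of Probability*, vol. 3, 1975.

[13] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[14] M. L. Puterman, *Markov Decision Processes*. Wiley, 1994.

[15] P. L. Bartlett and A. Tewari, "REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs," *UAI*, 2009.

[16] T. Komorowski, C. Landim and S. Olla, *Fluctuations in Markov Processes*. Springer, 2012.

[17] B. Nagy and J. Zemánek, "A resolvent condition implying power boundedness," *Studia Mathematica*, vol. 134, 1999.

## Appendix A. Known Results Used in the Proof of Theorem 1

**Fact 1** [2, Thm. 2 and Prop. 18]. Run UCRL2 with confidence parameter $\delta'$ and rewards in $[0,1]$. With probability at least $1-\delta'$, its regret is at most $34DS\sqrt{At\log(t/\delta')}$ for all $t>1$. Up to any time $t\ge SA$, it uses at most $SA\log_2(8t/(SA))$ episodes.

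**Fact 2** [12]. Consider a martingale started at $0$, with increments bounded by $c$ and total conditional variance at most $v$. Its absolute value ever reaches $x$ with probability at most $2\exp\big(-x^2/(2v+2cx)\big)$.

**Fact 3** [13, Thm. 11.2.1]. The empirical distribution $\hat q$ of $N$ independent samples from a distribution $q$ on $S$ points satisfies $\mathbb P(\mathrm{KL}(\hat q\|q)>x)\le(N+1)^Se^{-Nx}$. The same bound holds for $H^2$, since $H^2\le\mathrm{KL}$.

**Fact 4** [14], [15]. Let $D(p)\le D$, and let $g^\star$ be the least value of $\langle\mu,g\rangle$ over occupation measures. Then $g^\star$ is the optimal average cost. Moreover, there is an $h$ with $\mathrm{sp}(h)\le D\,\mathrm{sp}(g)$ and
$$g^\star+h(s)=\min_a\{g(s,a)+\langle p(s,a,\cdot),h\rangle\}.$$

## Appendix B. Some Auxiliary Results

### A. Flows and cuts

**Lemma 6.** *Let $D(p)\le D$, and let each row of $\tilde p$ be within $1/D$ of the same row of $p$ in $\ell_1$. For every $v\in V$, there is a $z\ge0$ with $\mathrm{div}_{\tilde p}\,z=v$ and $\|z\|_1\le D\|v\|_1$.*

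*Proof.* The expected visit counts of a fastest policy from $s$ to $s'$ have mass at most $D$, and their net outflow under $p$ is $e_s-e_{s'}$. The vector $v$ is a nonnegative combination of such differences, with total weight $\|v\|_1/2$. So some $z'\ge0$ has $\mathrm{div}_p\,z'=v$ and $\|z'\|_1\le D\|v\|_1/2$.

The residual $v-\mathrm{div}_{\tilde p}\,z'$ lies in $V$ and has $\ell_1$ norm at most $\|v\|_1/2$. Repeat the construction on the residual, and sum the geometric series. ∎

**Lemma 7.** *Let $D(p)\le D$ and $T_M(p)\le T_M$. Suppose that (a) and (b) of Lemma 1 hold, and that $n\ge\beta\ge\Lambda^3$ entrywise. Then*
$$\mathcal E_n(f)\ge\Lambda^{-3}\big(\beta+\|n\|_1/T_M\big)\|f\|^2\qquad(f\in V).$$

*Proof.* For a nonempty proper subset $U\subset\mathcal S$, let $\Phi=\sum_{s\in U,a}n(s,a)\tilde p(s,a,U^c)$. By (a), the flow from $U^c$ to $U$ also equals $\Phi$. We bound $\Phi$ from below in two ways.

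First apply Lemma 6 to $e_s-e_{s'}$, with $s\in U$ and $s'\notin U$. The resulting vector has mass at most $2D$ and sends at least one unit out of $U$. So some pair with its state in $U$ leaves $U$ with $\tilde p$-probability at least $1/(2D)$. Thus
$$\Phi\ge\beta/(2D)\ge5\Lambda^2. \tag{11}$$

Next suppose that $T_M<\infty$. By symmetry, we may assume that $U$ carries at least half of the mass of $n$. Let $h(s)\in[0,T_M]$ be the largest expected time to reach $U^c$ from $s$. By the optimality equation, $h(s)\ge1+\langle p(s,a,\cdot),h\rangle$ for all $s\in U$ and all $a$.

Put $\psi=h-h^2/(4T_M)$. Fix $s\in U$ and $a$, and let $w=\sum_{s'}p(s,a,s')(\nabla h)^2$. Expanding the quadratic gives
$$\psi(s)-\langle p(s,a,\cdot),\psi\rangle\ge\frac12+\frac w{4T_M}.$$
We have $|\nabla\psi|\le|\nabla h|\le T_M$. Entrywise, $|p-\tilde p|\le2\sqrt p\,|d|+d^2$, where $d=\sqrt p-\sqrt{\tilde p}$. So replacing $p$ by $\tilde p$ changes the left side by at most
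$$2H_{s,a}\sqrt w+T_MH_{s,a}^2\le\frac w{4T_M}+5T_MH^2_{s,a}.$$
Therefore $\psi(s)-\langle\tilde p(s,a,\cdot),\psi\rangle$ is at least $\frac12-5T_MH^2_{s,a}$ for $s\in U$. For $s\notin U$ it is at least $-T_M\,\tilde p(s,a,U)$. By (a), its $n$-weighted sum is zero. With (b), this gives
$$\Phi\ge\frac{\|n\|_1}{4T_M}-5\Lambda^2 .$$
Together with (11), we obtain $\beta+\|n\|_1/T_M\le6D\Phi$. This also holds when $T_M=\infty$.

Finally, sort the values of a nonzero $f\in V$, and cut at the largest gap, which is at least $\mathrm{sp}(f)/S$. Then $\mathcal E_n(f)\ge\Phi\,\mathrm{sp}(f)^2/S^2\ge\Phi\|f\|^2/S^3$. Since $6DS^3\le\Lambda^3$, the claim follows. ∎

### B. Stability of the feedback recursion

The next proof uses the classical sector condition for sums of cycles [16]. The decay estimate that it derives is of the type known for Ritt operators [17]. We give a direct argument with explicit constants.

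**Lemma 8.** *Let $m\ge0$ satisfy $\mathrm{div}_{\tilde p}\,m=0$. Put $Ly=\mathrm{div}_{\tilde p}(ym)$ and $\mathcal E=\mathcal E_m$, and suppose that $\mathcal E(f)\ge\gamma\|f\|^2$ on $V$, with $\gamma>0$. For each $v\in V$ with $\|v\|\le1$, there are $f_0,f_1,\ldots\in V$ with the following properties.*

1. *$L^\top f_0=v$. If $u_l\in V$, $u_0=0$ and $L(u_l-u_{l-1})=-\gamma u_{l-1}+w_l$, then $\langle u_k,v\rangle=\sum_{l=1}^k\langle w_l,f_{k-l}\rangle$.*
2. *$\sum_i\mathcal E(f_i)\le1/\gamma$, and hence $\|f_i\|\le1/\gamma$.*
3. *$\sum_{i<K}\|f_i\|\le(1+8S\lceil\log_2K\rceil)/\gamma$.*

*Proof.* The matrix $F(s,s')=\sum_am(s,a)\tilde p(s,a,s')$ is a circulation, and
$$\langle Ly,f\rangle=\sum_{s,s'}F(s,s')\,y(s)\big(f(s)-f(s')\big).$$
It follows that $\langle Lf,f\rangle=\mathcal E(f)$. Both $L$ and $L^\top$ annihilate constants, and both are invertible on $V$.

Decompose $F$ into simple cycles. On each cycle we may subtract from $y$ its value at one vertex. The contribution of a cycle of unit weight is then at most
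$$\Big(\sum|\nabla y|\Big)\Big(\sum|\nabla f|\Big)\le S\Big(\sum(\nabla y)^2\sum(\nabla f)^2\Big)^{1/2}.$$
Applying Cauchy–Schwarz over the cycles gives
$$|\langle Ly,f\rangle|\le2S\sqrt{\mathcal E(y)\mathcal E(f)}. \tag{12}$$

On $V$, put $Z=\gamma(L^\top)^{-1}$, $x_i=(I-Z)^iv$, $d_i=Zx_i$ and $f_i=d_i/\gamma$. Item 1 follows by iterating $u_l=(I-\gamma L^{-1})u_{l-1}+L^{-1}w_l$.

Let $Q(x)=\langle x,Zx\rangle$. Then $Q(x)=\gamma\,\mathcal E(Zx/\gamma)\ge\|Zx\|^2$, and so
$$\|(I-Z)x\|^2\le\|x\|^2-Q(x). \tag{13}$$
Summing (13) along the sequence $(x_i)$ gives $\sum_iQ(x_i)\le1$, which is item 2.

Since $d_{i+1}=(I-Z)d_i$, inequality (13) also shows that $\|d_i\|$ is nonincreasing and that $\sum_{i\ge l}Q(d_i)\le\|d_l\|^2$. By (12),
$$\|d_i\|^2=\langle d_i,Zx_i\rangle\le2S\sqrt{Q(d_i)Q(x_i)} .$$
Summing over $l\le i<2l$ gives $l\|d_{2l}\|^2\le2S\|d_l\|$. Thus $\omega_l=l\|d_l\|$ satisfies $\omega_{2l}^2\le8S\omega_l$.

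Since $\omega_1\le1$, we have $\omega_l\le8S$ whenever $l$ is a power of two. Each dyadic block of indices therefore contributes at most $8S$ to $\sum_i\|d_i\|$. Together with $\|d_0\|\le1$, this proves item 3. ∎
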